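# Phi-divergence statistics for the likelihood ratio order: the chi-bar-square approximation in large and sparse tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Martín, Mata and Pardo (2014) proved that two families of phi-divergence statistics, $S_\phi$ and $T_\phi$, have a chi-bar-square null limit when homogeneity is tested against the likelihood ratio order in a fixed $I\times J$ table. We allow arbitrary dimensions and arbitrary positive margins. If $\phi''$ is Lipschitz near one, the Kolmogorov error for $S_\phi$ is $O(m^{-1/2}\log^3m)$, where $m$ is the smallest expected count among the four *corner* cells. This covers the likelihood ratio and Pearson statistics. The constant depends only on $\phi$, and the exponent $1/2$ is optimal. A bound for $T_\phi$ is given in terms of all the expected counts. For the likelihood ratio statistic, and for $S_\phi$ with $\phi$ dominated by the Kullback–Leibler function, we find a necessary and sufficient condition for the approximation when the sample size and the mean of the chi-bar-square law diverge. For a square table with uniform margins and $n$ observations, the condition is $I\le\sqrt n\,\exp\{o(\sqrt{\log n})\}$.

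## 1. Introduction

Consider $I\ge2$ ordered treatments and an ordinal response with $J\ge2$ categories. The rows $(N_{i1},\dots,N_{iJ})$ of the observed table are independent multinomial vectors with sizes $n_i\ge1$ and probabilities $(\pi_{i1},\dots,\pi_{iJ})$. Put $n=\sum_i n_i$ and $\nu_i=n_i/n$. In terms of the local odds ratios
$$\vartheta_{ij}=\frac{\pi_{ij}\pi_{i+1,j+1}}{\pi_{i+1,j}\pi_{i,j+1}},$$
the problem is to test
$$H_0:\ \text{all }\vartheta_{ij}=1\qquad\text{against}\qquad H_1:\ \text{all }\vartheta_{ij}\ge1,\text{ at least one strictly}.$$
All probabilities below are computed under $H_0$. The common response distribution is $\pi=(\pi_1,\dots,\pi_J)$, with every $\pi_j>0$.

Dykstra, Kochar and Robertson (1995) found the chi-bar-square limit of the likelihood ratio statistic $G^2$ for two samples. Dardanoni and Forcina (1998) treated several samples; see also Colombi and Forcina (2014). Martín, Mata and Pardo (2014, Theorem 2) showed that the phi-divergence statistics $S_\phi$ and $T_\phi$ have the same limit. These results fix $I$, $J$ and $\pi$, so that every expected count diverges. They do not cover, for instance, a study with many dose levels and a finely recorded response, where most cells may be empty.

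Estimation under the likelihood ratio order with general responses has been studied by Westling, Downes and Small (2023) and by Mösching and Dümbgen (2020). For cones of growing dimension in Gaussian models, normal approximations are due to Dykstra (1991), Goldstein, Nourdin and Peccati (2017), and Han, Sen and Shen (2020). Groeneboom and Pyke (1983) proved a related limit theorem, with logarithmic centring, for concave majorants of empirical distribution functions. Fang, Guntuboyina and Sen (2019) obtained polylogarithmic bounds for least squares over the closely related cone of entirely monotone functions. We know of no earlier result that determines when the chi-bar-square law approximates the statistics of a large sparse table under this order.

This paper addresses that question. Theorem 4 gives an error bound for $S_\phi$ that involves only the expected corner counts. Theorem 6 locates the exact point at which the approximation fails, for $G^2$ and the divergences dominated by it. Both rest on the fact that $G^2$ is subadditive in the set of local odds ratios allowed to exceed one. We deduce this from a correlation inequality of Johnson, Leader and Long (2020), which Christo and Michelen (2026) used to split a different problem on permutations into boxes. The other main external tool is the local strong approximation of Castelle and Laurent-Bonvalot (1998).

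Section 2 treats the log-linear model and Section 3 the statistics. The results are in Section 4 and examples are in Section 5. The longer proofs are in the Appendix.

The letters $c,C$ denote positive constants that depend at most on $\phi$, and $\asymp$ means equality up to such constants. We write $\ell(u)=\log\max(u,e)$.

## 2. Log-linear modeling through cut points

Put $s_i=\nu_1+\dots+\nu_i$ and $t_j=\pi_1+\dots+\pi_j$. To $\vartheta_{ij}$ attach the *cut point*
$$z=(x_i,y_j)=(\operatorname{logit}s_i,\operatorname{logit}t_j),\qquad i<I,\ j<J,$$
and let $E$ be the set of cut points. A *block* is a nonempty set
$$B=E\cap\big([a,a+1)\times[b,b+1)\big),\qquad a,b\in\mathbb Z.$$
Its *level* is $|a|+|b|$. Set
$$m_B=ne^{-|a|-|b|},\qquad \ell_B=\ell(m_B),$$
and fix a point $z_B$ in each block.

A cut point divides the table into four quadrants. For $z\in B$, the smallest of their expected counts is of order $ns_i(1-s_i)t_j(1-t_j)\asymp m_B$. Our results involve the three numbers
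$$D=\#\{\text{blocks}\},\qquad \sigma=\#\{B:m_B<1\},\qquad m=\min(n_1,n_I)\min(\pi_1,\pi_J).$$
Note that $m\asymp\min_Bm_B$.

Let $\bar p_{ij}=N_{ij}/n$, $\hat\pi_j=\sum_i\bar p_{ij}$ and $\hat p_{ij}=\nu_i\hat\pi_j$. Define $\hat t_j$ and $\hat y_j$ from $\hat\pi$. Empty columns do not affect the supremum of the likelihood, and are omitted from sums over cells. The norms $\|\cdot\|_r$ of arrays are those of $L^r(\hat p)$. Let $\mathcal P$ be the set of probability tables with margins $\nu$ and $\hat\pi$, and let $d$ be the Kullback–Leibler divergence.

For $z=(x_i,y_j)$ put $F_q(z)=\sum_{i'\le i,\,j'\le j}q_{i'j'}$ and
$$g_z(i',j')=\frac{(1\{i'\le i\}-s_i)(1\{j'\le j\}-\hat t_j)}{\sqrt{s_i(1-s_i)\hat t_j(1-\hat t_j)}},$$
with $g_z=0$ if $\hat t_j\in\{0,1\}$. A nonzero $g_z$ has a positive mixed difference at its own cut and zero mixed differences elsewhere. So, up to row and column effects, the interactions allowed by the order are
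$$f_\beta=n^{-1/2}\sum_{z\in E}\beta_zg_z,\qquad\beta\ge0.$$
We write $|\beta|=\sum_z\beta_z$, and $\beta_B$ for the restriction of $\beta$ to $B$. Define
$$\Lambda(f)=\max_{q\in\mathcal P}\Big\{\sum qf-d(q,\hat p)\Big\}.$$
The maximizer has the form $q_f(i,j)=\hat p_{ij}\exp(f_{ij}+u_i+v_j)$. It has the observed margins, so it is the maximum likelihood fit with interaction $f$. Its form also gives
$$d(q,q_f)=d(q,\hat p)-\sum qf+\Lambda(f),\qquad q\in\mathcal P.\tag{1}$$
Taking $q=\bar p$ shows that twice the profile log-likelihood ratio is
$$L(\beta)=2\beta^T\hat Z-2n\Lambda(f_\beta),\qquad \hat Z(z)=\sqrt n\sum\bar p\,g_z.$$
The function $L$ is concave and $L(0)=0$. For $A\subset E$, let $G^2(A)$ be the supremum of $L$ over $\beta\ge0$ supported on $A$. Then $G^2=G^2(E)$.

**Proposition 1.** *For every $A\subset E$,*
$$G^2(A)=2n\min\{d(q,\hat p):q\in\mathcal P,\ F_q\ge F_{\bar p}\text{ on }A\}.\tag{2}$$
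*If $\tilde p$ is the minimizer for $A=E$, then for all $\beta\ge0$,*
$$2n\,d(\tilde p,q_{f_\beta})\le G^2-L(\beta).\tag{3}$$

**Proof.** We have $L(\beta)=2n\min_{q\in\mathcal P}\{\sum(\bar p-q)f_\beta+d(q,\hat p)\}$. The expression in braces is affine in $\beta$, and convex and continuous in $q$ on a compact convex set. The minimax theorem gives (2). Inequality (3) follows from (1), because $\sum\tilde pf_\beta\ge\sum\bar pf_\beta$. ∎

This is the usual duality for information projections (Csiszár, 1975). By (3), the fits along any maximizing sequence converge to $\tilde p$. Thus $\tilde p$ is the order-restricted maximum likelihood estimate, in the extended sense if the supremum is not attained.

**Proposition 2.** *For every observed table and all $\beta,\beta'\ge0$,*
$$L(\beta+\beta')\le L(\beta)+L(\beta').$$
*Consequently $G^2(A\cup A')\le G^2(A)+G^2(A')$.*

**Proof.** Let $k$ be a multiple of $n$. Divide $\{1,\dots,k\}$ into consecutive row groups of sizes $k\nu_i$, and also into consecutive column groups of sizes $k\hat\pi_j$. For a uniform random permutation $\tau$, put
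$$U_f=\sum_{l=1}^kf\big(\mathrm{row}(l),\mathrm{col}(\tau(l))\big).$$
By Stirling's formula, $\tau$ produces a given integer table $kq$, $q\in\mathcal P$, with probability $\exp\{-k\,d(q,\hat p)+O(\log k)\}$. There are polynomially many such tables, and rational tables are dense in $\mathcal P$. Hence
$$k^{-1}\log\mathbb Ee^{U_f}\to\Lambda(f)$$
as $k\to\infty$ through the factorials.

Johnson, Leader and Long (2020, Theorem 1) proved that two up-sets for the strong Bruhat order are nonnegatively correlated under the uniform law. Here an up-set is a set of permutations closed under swapping an inverted pair. Integrating over level sets extends this to nonnegative increasing functions.

Now $U_{f_\beta}$ is a constant plus a nonnegative combination of counts $\#\{l\le a:\tau(l)\le b\}$. None of these counts decreases when an inverted pair is swapped. Therefore
$$\mathbb Ee^{U_{f_\beta}+U_{f_{\beta'}}}\ge\mathbb Ee^{U_{f_\beta}}\,\mathbb Ee^{U_{f_{\beta'}}}.$$
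In the limit, $\Lambda(f_{\beta+\beta'})\ge\Lambda(f_\beta)+\Lambda(f_{\beta'})$, which is the claim. ∎

## 3. The phi-divergence test statistics

Let $d_\phi(q,p)=\sum p\,\phi(q/p)$. The statistics of Martín, Mata and Pardo are
$$S_\phi=\frac{2n}{\phi''(1)}d_\phi(\tilde p,\hat p),\qquad T_\phi=\frac{2n}{\phi''(1)}\{d_\phi(\bar p,\hat p)-d_\phi(\bar p,\tilde p)\}.$$
When the last difference is undefined, $T_\phi$ may be given any value. For $\phi_0(x)=x\log x-x+1$, both statistics equal $G^2$. For $\phi(x)=(x-1)^2/2$, $S_\phi$ is Pearson's statistic. We use two assumptions.

**(A)** The function $\phi:[0,\infty)\to[0,\infty]$ is convex, $\phi(1)=\phi'(1)=0$, $\phi''(1)>0$, and $\phi''$ is Lipschitz near $1$.

**(B)** $\phi\le C\phi_0$ on $[0,\infty)$.

The Lipschitz condition is the only addition in (A) to the usual requirements. Every power divergence satisfies (A). Those with index $-1<\lambda\le0$, which include the likelihood ratio and Hellinger cases, also satisfy (B).

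Put $\psi=\phi/\phi''(1)-\phi_0$. Under (A), for $x$ near $1$,
$$|\psi(x)|\le C|x-1|^3,\qquad|\psi'(x)|\le C|x-1|^2.\tag{4}$$

## 4. Asymptotic distribution

Let $Z$ be a centred Gaussian vector indexed by $E$ with covariance
$$R(z,z')=\exp\{-(|x-x'|+|y-y'|)/2\}.$$
It is the restriction to $E$ of a stationary Ornstein–Uhlenbeck sheet. Put
$$L_0(\beta)=2\beta^TZ-\beta^TR\beta.$$
Let $Q(A)$ be the maximum of $L_0$ over $\beta\ge0$ supported on $A$, and set $Q=Q(E)$.

The law of $Q$ is the chi-bar-square law of Martín, Mata and Pardo, evaluated at $(\nu,\pi)$. Indeed, their law is that of $\max_{\beta\ge0}(2\beta^TH^{-1}X-\beta^TH^{-1}\beta)$ with $X\sim N(0,H)$. By their Corollary 3, $H^{-1}$ has entries
$$(s_i\wedge s_{i'}-s_is_{i'})(t_j\wedge t_{j'}-t_jt_{j'}),$$
and the corresponding correlation matrix is $R$.

We use the following standard facts (Han, Sen and Shen, 2020, Lemma 2.4). The variable $Q(A)$ is a mixture $\chi^2_V$ with a random number $V$ of degrees of freedom, and
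$$\mathbb EV=\mathbb EQ(A),\qquad \operatorname{Var}Q(A)=\operatorname{Var}V+2\mathbb EV\le4\mathbb EV.\tag{5}$$

**Theorem 3.** *For all $I,J,\nu,\pi$, we have $\mathbb EQ\asymp D$ and $\operatorname{Var}Q\asymp D$.*

**Proof.** The entries of $R$ are positive, so $L_0$ is subadditive on $\beta\ge0$. Hence $Q(\cdot)$ is subadditive. Within a block $R\ge e^{-1}$, so $Q(B)\le e\max_BZ^2$. Dudley's entropy bound and Gaussian concentration on a unit square give
$$\Pr\big(\max_B|Z|>C+u\big)\le2e^{-u^2/2},\qquad u>0.\tag{6}$$
Thus $\mathbb EQ(B)\le C$ and $\mathbb EQ\le CD$.

The matrix $(R(z_B,z_{B'}))$ has row sums bounded by an absolute constant $1/c_0$. For any family $\mathcal S$ of blocks, let $\beta'$ put mass $c_0Z(z_B)_+$ at $z_B$ for each $B\in\mathcal S$. Then
$$\mathbb EL_0(\beta')\ge c_0\sum_{B\in\mathcal S}\mathbb EZ(z_B)_+^2=\tfrac12c_0\,\#\mathcal S.\tag{7}$$
Taking all blocks gives $\mathbb EQ\ge cD$. The statement on the variance follows from (5). ∎

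The upper bound uses the self-regularizing effect of a positive Gram matrix, familiar from nonnegative least squares (Slawski and Hein, 2013).

For a statistic $T$, write
$$\rho(T)=\sup_x|\Pr(T\le x)-\Pr(Q\le x)|.$$

**Theorem 4.** *Assume* (A). *For all $I,J\ge2$, all sample sizes and all positive $\pi$,*
$$\rho(S_\phi)\le C\,\frac{\ell(m)^3}{\sqrt m}.$$
*Moreover, with $\kappa=\sum_{i,j}(n_i\pi_j)^{-1}$,*
$$\rho(T_\phi)\le C\kappa^{1/3}.$$

The proof is in Appendix A.5. For a fixed table with $\nu$ tending to a positive limit, both bounds tend to zero. This recovers the theorem of Martín, Mata and Pardo under (A).

The first bound places no condition on $I$, $J$ or any cell other than the corners. Such a bound cannot hold for every $T_\phi$: if $\phi(0)=\infty$, one empty cell can make $T_\phi$ undefined.

In applications the weights are estimated. Let $\bar F$ be the distribution function of $Q$, and let $\hat F$ be its version computed from $(\nu,\hat\pi)$ after deleting empty columns.

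**Corollary 5.** *With probability at least $1-Cm^{-8}$,*
$$\sup_x|\hat F(x)-\bar F(x)|\le C\ell(m)m^{-1/4}.$$
*Hence, under* (A), *the test based on $S_\phi$ with estimated weights and nominal level $\alpha\in(0,1/2)$ has size tending to $\alpha$ whenever $m\to\infty$. The same holds for $T_\phi$ whenever $\kappa\to0$.*

The proof is in Appendix A.6. The next theorem allows the corners themselves to be sparse. Let $Q^\circ$ denote $Q(A)$ for the union $A$ of the blocks with $m_B\ge1$.

**Theorem 6.** *Assume* (A) *and* (B). *Consider any sequence of null models with $n\to\infty$ and $D\to\infty$.*

1. *$\rho(S_\phi)\to0$ if and only if $\sigma/\sqrt D\to0$. If $\sigma/\sqrt D\to\infty$, then $\rho(S_\phi)\to1$.*
2. *Calibration by $Q$ is never asymptotically liberal:*
$$\sup_x\{\Pr(S_\phi>x)-\Pr(Q>x)\}\to0.$$
3. *If $\sigma=o(D/\log^4D)$, then*
$$\sup_x|\Pr(S_\phi\le x)-\Pr(Q^\circ\le x)|\to0.$$

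The proof is in Appendix A.7. Part 3 shows that deleting the sparse cut points from the calculation of the weights repairs the approximation well beyond the threshold in part 1.

## 5. Examples

**The exponent of $m$.** Take $I=J=2$, $n_1=n_2$ and $\pi=(1/2,1/2)$. Then $\Pr(Q=0)=1/2$, whereas
$$\Pr(S_\phi=0)=\Pr(N_{11}\le N_{21})=\tfrac12+\tfrac12\Pr(N_{11}=N_{21})\ge\tfrac12+cm^{-1/2}.$$
So the first bound of Theorem 4 is optimal up to its logarithmic factor.

**An arbitrarily sparse interior.** Suppose that $\nu_1,\nu_I,\pi_1,\pi_J$ are bounded away from zero. Under (A), the error for $S_\phi$ is then $O(n^{-1/2}\log^3n)$. This holds even if every intermediate treatment has one subject and $J$ is much larger than $n$.

**Uniform margins.** Here the threshold can be written in terms of $I$, $J$ and $n$.

**Corollary 7.** *Assume* (A) *and* (B). *Let $\nu_i=1/I$, $\pi_j=1/J$, $J\le n$ and $n\to\infty$. Then $\rho(S_\phi)\to0$ if and only if*
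$$\log_+\frac{IJ}{n}=o\big((\log I\,\log J)^{1/4}\big).$$
*For $I=J$, this means $I\le\sqrt n\exp\{o(\sqrt{\log n})\}$.*

**Proof.** The $x_i$ run from $-\log(I-1)$ to $\log(I-1)$ with gaps smaller than $2$, and similarly for the $y_j$. Hence $D\asymp\log I\log J$.

Put $h=\log_+(IJ/n)$, so that $h\le\min(\log I,\log J)$. A block has $m_B<1$ exactly when
$$(\log I-|a|)+(\log J-|b|)<\log(IJ/n).$$
Counting such pairs gives $1+\sigma\asymp1+h^2$. Along subsequences with $IJ\to\infty$, apply Theorem 6. Along subsequences with $IJ$ bounded, $h=0$ eventually and Theorem 4 applies. ∎

In particular, the approximation for $G^2$ can be valid although every expected cell count tends to zero. It fails completely if $IJ\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$.

## 6. Summary and conclusion

Under (A), the chi-bar-square approximation for $S_\phi$ needs only large expected counts in the four corners, whether the weights are true or estimated. Under (A) and (B), with $n,D\to\infty$ and the true weights, it holds exactly when the number of sparse blocks is negligible compared with the standard deviation of the chi-bar-square law.

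We do not claim this last equivalence for Pearson's statistic, which violates (B). Nor do we claim that the condition on $T_\phi$ is sharp. The constants have not been evaluated numerically.

## Appendix

### A.1 Lemma (counting blocks)

*Let $M_r$ be the number of blocks of level at least $r$. For all integers $r,r'$, the number of blocks of level $r'$ is at most $6\sqrt{M_r}+36(r-r')_+$.*

**Proof.** Suppose that $k$ blocks of level $r$ lie in one of the four sign quadrants for $(a,b)$. Their values of $|a|$ are distinct. Since $E$ is a product set, combining their first and second coordinates gives at least $k(k+1)/2$ blocks of level at least $r$. Hence $M_r-M_{r+1}\le6\sqrt{M_r}$. It follows that $\sqrt{M_r}\le\sqrt{M_{r+1}}+6$. Iterating this, and using the monotonicity of $M_r$, proves the lemma. ∎

Take $r$ one above the largest level. Then at most $36(h+1)$ blocks have $m_B=e^h\min_{B'}m_{B'}$. So for $m\ge1$ and fixed $p\ge0$, $\theta>0$,
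$$\sum_B\ell_B^{\,p}\,m_B^{-\theta}\le C_{p,\theta}\,\ell(m)^pm^{-\theta}.\tag{8}$$

### A.2 Lemma (coupling)

*There is an absolute constant $m_0$, and a coupling of the table with $Z$, with the following property. For each block with $m_B\ge m_0$ there is an event $\Omega_B$, of probability at least $1-Cm_B^{-8}$, on which for all $z=(x,y)\in B$,*
$$|Z(z)|\le C\sqrt{\ell_B},\qquad|\hat Z(z)-Z(z)|\le\frac{C\ell_B^3}{\sqrt{m_B}},\qquad|\hat y-y|\le C\sqrt{\frac{\ell_B}{m_B}}.\tag{9}$$

**Proof.** We use the local Komlós–Major–Tusnády theorem of Castelle and Laurent-Bonvalot (1998), as stated in Castelle (2009, Theorem 1.2). Independent uniform variables $V'_l$ can be coupled with independent Brownian bridges $W'_l$ so that, for all $k\ge1$, $v\in[0,1]$ and $\xi>0$,
$$\Pr\Big(\max_{h\le k}\sup_{t\le v}\Big|\sum_{l\le h}\big(1\{V_l'\le t\}-t-W'_l(t)\big)\Big|\ge\big(\xi+C\ell(kv)\big)\ell(kv)\Big)\le Ce^{-c\xi}.\tag{10}$$

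We first adapt this to both ends of $(0,1)$. For each $p\ge1$, map $(2^{-p-1},2^{-p}]$ and its mirror image about $1/2$ isometrically onto the two halves of $(2^{-p},2^{-p+1}]$. Up to null sets, this defines a measure-preserving bijection $\tau$ of $(0,1)$. Put
$$V_l=\tau^{-1}(V'_l),\qquad W_l(t)=\int1_{\tau((0,t])}\,dW'_l,\qquad e_l(t)=1\{V_l\le t\}-t-W_l(t).$$
The $V_l$ are uniform and the $W_l$ are Brownian bridges.

Let $v\le1/2$ and $u\ge\max(e,kv)$. We claim that, with probability at least $1-Cu^{-8}$,
$$\Big|\sum_{l\le h}e_l(t)\Big|\le C\log^3u\qquad\text{for all }h\le k\text{ and }\min(t,1-t)\le v.\tag{11}$$
By symmetry, consider $t\le v$, and put $v_0=vu^{-9}$. Both $(1\{V_l\le t\}-t)/(1-t)$ and $W_l(t)/(1-t)$ are martingales in $t$. Apply Doob's inequality, in $h$ and then in $t$, to the two parts separately. This shows that the supremum over $h\le k$ and $t\le v_0$ has second moment at most $Ckv_0\le Cu^{-8}$. It therefore exceeds $1$ with probability at most $Cu^{-8}$.

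For $v_0<t\le v$, the set $\tau((v_0,t])$ is a union of $O(\log u)$ intervals in $(0,\min(1,4v)]$. By (10) with $\xi=C\log u$, each contributes $O(\log^2u)$. This proves (11).

Now list the subjects in treatment order, and give subject $l$ the response $j$ if $t_{j-1}<V_l\le t_j$. Use two independent copies of the construction. One runs forward through the first $\lfloor n/2\rfloor$ subjects, and the other runs backward through the rest. For a cut point with coordinates $(s,t)=(s_i,t_j)$, set
$$Z(z)=\frac{\sum_{l=1}^n(1\{l\le ns\}-s)W_l(t)}{\sqrt{ns(1-s)t(1-t)}}.$$
This vector has covariance $R$. Define $Z_n(z)$ in the same way, with $1\{V_l\le t\}-t$ in place of $W_l(t)$.

Let $k$ and $v$ be the maxima over $B$ of $n\min(s,1-s)$ and $\min(t,1-t)$. Then $kv\asymp m_B$. If $s<1/2$, the numerator of $Z_n(z)-Z(z)$ is
$$\sum_{l\le ns}e_l(t)-s\sum_{l\le n}e_l(t).$$
Apply (11) to the first sum with $u=Cm_B$, and to both halves of the second with $u=Cm_Bn/k$. Since $(k/n)\log^3(Cm_Bn/k)\le C\ell_B^3$, the numerator is $O(\ell_B^3)$. If $s\ge1/2$, use the backward sums instead.

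Since $nv\ge cm_B$, the maximal form of Bernstein's inequality gives
$$|\hat t-t|\le Ct(1-t)\sqrt{\ell_B/m_B}$$
throughout $B$, with probability at least $1-Cm_B^{-8}$. For large $m_0$ this yields the third bound in (9). The first bound follows from (6). The second then follows from
$$\hat Z(z)=Z_n(z)\sqrt{\frac{t(1-t)}{\hat t(1-\hat t)}}.\qquad∎$$

### A.3 Lemma (blocks with large counts)

*For a sufficiently large absolute constant $m_0$, the following statements hold.*

*(a) If $m_B\ge m_0$, then $G^2(B)\le C\ell_B$ on $\Omega_B$.*

*(b) Let $A$ be a union of blocks with $m_B\ge m_0$. Put $\omega_B=\ell_Bm_B^{-1/6}$ and $\eta=(\sum_{B\subset A}\omega_B)^3$, and suppose $\eta\le c$. There is a nonrandom $\gamma\ge0$ with $|\gamma|\le C\eta$ such that, on $\bigcap_{B\subset A}\Omega_B$,*
$$Q_-(A)\le G^2(A)\le Q_+(A),\tag{12}$$
*where $Q_\pm(A)$ is $Q(A)$ with $Z$ replaced by $Z\pm R\gamma$. On the same event, $G^2(A)$ is attained at some $\beta$, and $w=q_{f_\beta}/\hat p$ satisfies*
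$$\|w-1\|_\infty\le C\eta,\qquad n\|w-1\|_3^3\le C\eta.\tag{13}$$

**Proof.** *Step 1: expansion of $\Lambda$.* The array $f=f_\beta$ has zero row and column means under $\hat p$. If $\|f\|_\infty\le1$, then $\hat p(1+f)\in\mathcal P$, and substituting this table gives a lower bound for $\Lambda(f)$. Dropping the marginal constraints gives $\Lambda(f)\le\log\sum\hat pe^f$. Expanding both bounds, we obtain
$$\big|2\Lambda(f)-\|f\|_2^2\big|\le C\|f\|_3^3.\tag{14}$$
Also $n\|f_\beta\|_2^2=\beta^T\hat R\beta$, where $\hat R$ is $R$ with $\hat y$ in place of $y$. On $\Omega_B$, for $z\in B$,
$$\|g_z\|_3^3\le\|g_z\|_\infty\le C\sqrt{n/m_B}.\tag{15}$$

*Step 2: localization.* Let $\beta$ be supported on $B$, with $|\beta|=C_1\sqrt{\ell_B}$. If $m_0$ is large in terms of $C_1$, then (9), (14) and (15) give
$$L(\beta)\le C\sqrt{\ell_B}\,|\beta|-|\beta|^2/4.$$
Choose $C_1$ so that this is negative. By concavity, $L(\beta)<0$ for all $\beta\ge0$ supported on $B$ with $|\beta|\ge C_1\sqrt{\ell_B}$. For smaller $|\beta|$, we have $L(\beta)\le2\beta^T\hat Z\le C\ell_B$, because $\Lambda\ge0$. This proves (a).

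By Proposition 2, deleting a block with $|\beta_B|>C_1\sqrt{\ell_B}$ from a general $\beta$ increases $L$. So the supremum defining $G^2(A)$ is attained in the compact set of $\beta\ge0$ on $A$ satisfying
$$|\beta_B|\le C_1\sqrt{\ell_B}\qquad\text{for all }B\subset A.\tag{16}$$
The same holds for $L_0(\beta)-2\beta^TR\gamma$ with any $\gamma\ge0$. This function is also subadditive, and it satisfies the same upper bound on each block.

*Step 3: comparison.* Assume (16). By (15) and Minkowski's inequality, $\|f_\beta\|_\infty\le C\eta$ and
$$n\|f_\beta\|_3^3\le C\Big(\sum_B|\beta_B|m_B^{-1/6}\Big)^3\le C\eta^{2/3}\sum_B\omega_B|\beta_B|.\tag{17}$$
The middle expression is also at most $C\eta$. By (9),
$$|\beta^T(\hat Z-Z)|\le C\sum_B\omega_B^3|\beta_B|.$$
Next, $|\hat R(z,z')-R(z,z')|\le CR(z,z')(|\hat y-y|+|\hat y'-y'|)$, and $\ell_{B'}\le\ell_B+|a-a'|+|b-b'|$. Using symmetry and the exponential decay of $R$,
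$$|\beta^T(\hat R-R)\beta|\le C\sum_B|\beta_B|\sqrt{\frac{\ell_B}{m_B}}\sum_{B'}R(z_B,z_{B'})\sqrt{\ell_{B'}}\le C\sum_B\omega_B^3|\beta_B|.\tag{18}$$
Combining these bounds with (14) gives
$$|L(\beta)-L_0(\beta)|\le C\eta^{2/3}\sum_B\omega_B|\beta_B|.$$
Let $\gamma$ put mass $C_2\eta^{2/3}\omega_B$ at $z_B$ for each $B\subset A$. Since $R$ is positive, and at least $e^{-1}$ within blocks, the last bound is at most $2\beta^TR\gamma$ for large $C_2$. Maximizing over (16) proves (12), and $|\gamma|=C_2\eta$.

*Step 4: the fitted table.* Let $f=f_\beta$ at the maximizer. We have
$$w_{ij}w_{i'j'}\le e^{4\|f\|_\infty}w_{ij'}w_{i'j},$$
and the corresponding lower bound. Average over $(i',j')$ with weights $\hat p$. All row and column means of $w$ equal one, so $\|\log w\|_\infty\le4\|f\|_\infty\le C\eta$.

Let $P$ be the operator that removes row and column means. Its norm on $L^3(\hat p)$ is at most $4$. Since $P\log w=f$ and $P(w-1)=w-1$,
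$$w-1=f+P(w-1-\log w).$$
Thus $\|w-1\|_3\le\|f\|_3+C\eta\|w-1\|_3$. For small $\eta$, this and (17) give (13). ∎

### A.4 Lemma (arbitrary blocks)

*Let $\Omega=\{\max_j|\hat t_j-t_j|\le1/4\}$. For every block,*
$$\mathbb E[G^2(B)1_\Omega]\le C\min(m_B^{1/8},\ell_B).$$

**Proof.** For $z\in B$, let $U_z$ be the quadrant with row mass $s'=\min(s,1-s)$ and true column mass $t'=\min(t,1-t)$. In case of a tie, take the side with the larger indices. All these quadrants contain the same corner of the table. Let $N_z$ be the count in $U_z$, and let $N$ be the count in the largest $U_z$. Then $N$ is binomial with mean of order $m_B$.

The rows and columns of these $N$ observations divide $B$ into at most $(N+1)^2$ product sets $B'$, on each of which $N_z$ is constant. For $q\in\mathcal P$, the constraint in (2) reads either $q(U_z)\ge N_z/n$ throughout $B$, or $q(U_z)\le N_z/n$ throughout $B$. So on $B'$ all the constraints follow from the one at a single point $z$, whose quadrant is the smallest or the largest.

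Put $\hat\mu=n\hat p(U_z)$ for this point. If $\hat\mu=0$, then $\hat p$ is feasible and $G^2(B')=0$. Otherwise, rescale $\hat p$ on the four quadrants at $z$ to match their observed masses. The resulting table lies in $\mathcal P$ and is feasible for $B'$.

On $\Omega$, each of the four counts fitted by $\hat p$ is at least $\hat\mu/3$. Each differs from the observed count by $|N_z-\hat\mu|$. Since $\phi_0(1+u)\le C|u|^{9/8}$ for $u\ge-1$, (2) gives
$$G^2(B')\le C\big(\hat\mu+N^{9/8}\hat\mu^{-1/8}\big).$$

Let $s_*$ be the largest $s'$ in $B$. Let $X_-$ and $X_+$ be the total counts in the columns of the smallest and the largest quadrant of $B$. They are binomial, with $s_*\mathbb EX_\pm\asymp m_B$. By Proposition 2, on $\Omega$,
$$G^2(B)\le C(N+1)^2s_*X_++CN^4\{s_*\max(1,X_-)\}^{-1/8}.$$
A binomial variable $X$ with mean $\mu$ satisfies $\mathbb EX^p\le C_p(\mu+\mu^p)$ for integers $p\ge1$, and $\mathbb E[1/\max(1,X)]\le2/\mu$. Hölder's inequality with fourth moments therefore gives
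$$\big(\mathbb E[\{G^2(B)\}^21_\Omega]\big)^{1/2}\le C(1+m_B^2)(m_B^{1/4}+m_B)+C(m_B^{1/4}+m_B^4)m_B^{-1/8}\le C(m_B^{1/8}+m_B^4).$$
This proves the lemma for $m_B<m_0$. For $m_B\ge m_0$, use Lemma A.3(a) on $\Omega_B$. On its complement, which has probability at most $Cm_B^{-8}$, use the last display and the Cauchy–Schwarz inequality. ∎

### A.5 Proof of Theorem 4

We may assume that $m$ is large and, for the second assertion, that $\kappa$ is small. Note that $1/m\le\kappa$. Apply Lemma A.3 with $A=E$. By (8), $\eta\le C\ell(m)^3/\sqrt m$, and $\bigcap_B\Omega_B$ has probability at least $1-Cm^{-8}$.

*The likelihood ratio statistic.* The total variation distance between $N(\pm R\gamma,R)$ and $N(0,R)$ is at most $(\gamma^TR\gamma)^{1/2}\le|\gamma|$. Hence (12) gives
$$\rho(G^2)\le C\eta+Cm^{-8}.$$

*A transfer inequality.* Write $G=\sqrt{G^2}$. Suppose that $|T-G^2|\le\varepsilon G$ outside an event of probability $p$. Then
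$$\rho(T)\le2\rho(G^2)+C\varepsilon+p.\tag{19}$$
Indeed, outside that event, for $x\ge0$,
$$G\le(\sqrt x-\varepsilon)_+\ \Longrightarrow\ T\le x\ \Longrightarrow\ G\le\sqrt x+\varepsilon,$$
and $T<0$ implies $0<G<\varepsilon$. On $(0,\infty)$, the variable $\sqrt Q$ has a density bounded by an absolute constant, because it is a mixture of chi densities. This proves (19).

*The statistic $S_\phi$.* Let $w=\tilde p/\hat p$. By (2) and (13), $G^2\asymp n\|w-1\|_2^2$ on $\bigcap_B\Omega_B$. The two bounds in (13) then give
$$n\|w-1\|_3^3\le C\eta\min(1,G^2)\le C\eta G.$$
By (4), $|S_\phi-G^2|\le C\eta G$. Now apply (19).

*The statistic $T_\phi$.* Put $r=\bar p/\hat p$ and $u_{ij}=N_{ij}/(n_i\pi_j)-1$. By Chebyshev's inequality, $\max|u_{ij}|\le c$ outside an event of probability $C\kappa$. With $\bar u_j=\sum_i\nu_iu_{ij}$, we have $r_{ij}-1=(u_{ij}-\bar u_j)/(1+\bar u_j)$. So $r$ is then uniformly close to one, and Jensen's inequality gives
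$$n\|r-1\|_4^4\le C\sum_{i,j}n_i\pi_ju_{ij}^4.$$
The right side has expectation at most $C\kappa$. Hence $\sqrt n\|r-1\|_4^2\le\kappa^{1/3}$ outside an event of probability $C\kappa^{1/3}$.

Now $T_\phi-G^2=2n\sum\hat p\,\{\psi(r)-w\psi(r/w)\}$. By (4), the derivative of $v\mapsto v\psi(r/v)$ is $O((r-1)^2+(v-1)^2)$ for $r,v$ near one. Therefore
$$|T_\phi-G^2|\le Cn\big(\|w-1\|_3^3+\|w-1\|_2\|r-1\|_4^2\big)\le C(\eta+\kappa^{1/3})G.$$
Since $\eta\le C\kappa^{1/3}$, (19) completes the proof. ∎

### A.6 Proof of Corollary 5

Assume that $m$ is large. Condition on data for which the third bound in (9) holds in every block. By (8), this event has probability at least $1-Cm^{-8}$.

Take an independent Ornstein–Uhlenbeck sheet $Z'$ on the plane, and put $\hat z=(x,\hat y)$. Then $\hat F$ is the distribution function of
$$\max_{\beta\ge0}\Big\{2\sum_z\beta_zZ'(\hat z)-\beta^T\hat R\beta\Big\}.$$
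The same expression with $z$ and $R$ has distribution function $\bar F$.

By Dudley's bound and Gaussian concentration, with probability at least $1-Cm_B^{-8}$,
$$|Z'(z)|\le C\sqrt{\ell_B},\qquad|Z'(\hat z)-Z'(z)|\le C\ell_Bm_B^{-1/4}\qquad(z\in B).$$
Both objectives are subadditive. As in Step 2 of Lemma A.3, they can be restricted to (16). By (18), they differ there by at most $C\sum_B\ell_Bm_B^{-1/4}|\beta_B|$.

The analogue of (12) therefore holds with $\gamma$ having mass $C\ell_Bm_B^{-1/4}$ at $z_B$. The total variation bound of A.5, together with (8), proves the first assertion. The statements on size follow from Theorem 4, because $\bar F$ is continuous on $(0,\infty)$ and $\bar F(0)\le1/2$. ∎

### A.7 Proof of Theorem 6

Let $A$ be the union of the blocks with $m_B\ge D^{10}$, and put
$$\Delta=(\sqrt\sigma+\log D)\log^2D.$$

*Step 1: $G^2=Q^\circ+O_P(\Delta)$.* For this set $A$, Lemma A.3 applies with $\eta\le CD^{-2}\log^3D$, on an event of probability tending to one. We have
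$$\sqrt{Q(A)}=\max\{\beta^TZ:\beta\ge0\text{ supported on }A,\ \beta^TR\beta\le1\}.$$
So the shifts in (12) change $\sqrt{Q(A)}$ by at most $C\eta$. Since $Q(A)=O_P(D)$, it follows that $G^2(A)=Q(A)+o_P(1)$.

Apply Lemma A.1 with the smallest integer $r>\log n$, for which $M_r=\sigma$. Each level outside $A$ has at most $C(\sqrt\sigma+\log D)$ blocks. There are $O(\log D)$ levels with $1\le m_B<D^{10}$. Over the levels with $m_B<1$, the numbers $m_B^{1/8}$ form a geometric sequence. Lemma A.4 thus gives
$$\sum_{B\not\subset A}\mathbb E[G^2(B)1_\Omega]\le C\Delta.$$
The Dvoretzky–Kiefer–Wolfowitz inequality gives $\Pr(\Omega)\to1$. By Proposition 2,
$$0\le G^2-G^2(A)\le\sum_{B\not\subset A}G^2(B)=O_P(\Delta).\tag{20}$$
In the same way, subadditivity of $Q(\cdot)$ and $\mathbb EQ(B)\le C$ give
$$Q^\circ\ge Q(A),\qquad\mathbb E\{Q^\circ-Q(A)\}\le C\Delta.\tag{21}$$
This proves Step 1. In particular, $G^2=O_P(D)$.

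*Step 2: $S_\phi=Q^\circ+O_P(\Delta)$.* By (A) and (B),
$$|\psi(x)|\le C\phi_0(x)\min(1,|x-1|),\qquad x\ge0.$$
Let $w=\tilde p/\hat p$, and let $w_A$ be the fitted ratio for $A$ from Lemma A.3. Then $\|w_A-1\|_\infty\le\varepsilon$, where $\varepsilon=CD^{-2}\log^3D$.

The cells with $|w-1|\le2\varepsilon$ contribute at most $C\varepsilon G^2$ to $|S_\phi-G^2|$. In the other cells, for large $D$, the number $w/w_A-1$ has the sign of $w-1$ and at least $2/5$ of its absolute value. Since $\phi_0(1+u)\le C\phi_0(1+2u/5)$ for $u\ge-1$, these cells satisfy $\phi_0(w)\le Cw_A\phi_0(w/w_A)$. By (3) and (20),
$$|S_\phi-G^2|\le C\varepsilon G^2+C\{G^2-G^2(A)\}=O_P(\Delta).$$

*Step 3: the difference of the means.* Put $\delta=\mathbb EQ$ and $\delta^\circ=\mathbb EQ^\circ$. We claim that
$$c\sigma-C\Delta\le\delta-\delta^\circ\le C\sigma.\tag{22}$$
The upper bound follows from subadditivity. For the lower bound, let $\beta$ attain $Q(A)$, and let $\beta'$ be the vector in (7) for the blocks with $m_B<1$. Then
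$$Q\ge L_0(\beta+\beta')=Q(A)+L_0(\beta')-2\beta^TR\beta'.$$
The levels of the two supports differ by more than $10\log D$, so $R\le CD^{-5}$ between them. Also
$$|\beta|^2\le D\sum_B|\beta_B|^2\le eD\,\beta^TR\beta=eD\,Q(A).$$
Thus $\mathbb E|\beta|^2\le CD^2$, and clearly $\mathbb E|\beta'|^2\le CD^2$. It follows that $\mathbb E\beta^TR\beta'\le CD^{-3}$. Now (7) and (21) give (22).

*Step 4: conclusion.* The $\chi^2_v$ density is at most $C/\sqrt v$ for $v\ge2$. By (5), Chebyshev's inequality for $V$, and Theorem 3,
$$\sup_x\Pr(x\le Q\le x+h)\le\frac{Ch}{\sqrt D}+\frac CD.\tag{23}$$
If $\sigma=o(D)$, then $\delta^\circ\asymp D$ by (22), so (23) also holds for $Q^\circ$. Under the assumption of part 3 we have $\Delta=o(\sqrt D)$, and Step 2 proves that part.

For parts 1 and 2, it suffices to consider subsequences along which $\sigma/\sqrt D\to\theta\in[0,\infty]$.

Suppose $\theta=0$. Since $Q\ge Q^\circ$, (22) and Step 2 give $S_\phi=Q+o_P(\sqrt D)$. By (23), $\rho(S_\phi)\to0$.

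Suppose $0<\theta<\infty$. Then $\Delta=o(\sqrt D)$, so $S_\phi\le Q+o_P(\sqrt D)$, and (23) gives part 2. By (5) and (22), the variables $(Q-\delta)/\sqrt D$ and $(Q^\circ-\delta)/\sqrt D$ are bounded in $L^2$. Along a further subsequence they converge in law, and their means converge too. The first limit has mean zero, and the second has mean at most $-c\theta$. By Step 2, $(S_\phi-\delta)/\sqrt D$ has the second limit. Hence $\rho(S_\phi)$ does not tend to zero.

Suppose $\theta=\infty$. Then both $\Delta$ and $\sqrt D$ are $o(\sigma)$. Put $x_n=(\delta+\delta^\circ)/2$. By (5), (22) and Step 2,
$$\Pr(S_\phi\le x_n)\to1,\qquad\Pr(Q\le x_n)\to0.$$
This gives both $\rho(S_\phi)\to1$ and part 2. ∎
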